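\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\H{{\bf H}}
\def\Chi{{\bf 1}}
\def\d{\mathrm{d}}
\def\bbr{{\mathbb R}}
\def\ve{\varepsilon}
\def\cD{{\cal D}}
\def\cE{{\cal E}}
\def\cF{{\cal F}}
\def\cG{{\cal G}}
\def\cI{{\cal I}}
\def\cN{{\cal N}}
\def\cR{{\cal R}}
\def\cS{{\cal S}}
\def\cU{{\cal U}}
\numberwithin{equation}{section}

\begin{document}
\title{Sequential estimation for recurrent diffusion processes in quadratic metric:\\
{\Large how much can be gained by stopping}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The drift of a scalar diffusion with unit diffusion coefficient is estimated on a fixed interval. It lies in a Sobolev ball of order $k$ with a known centre and equals the centre outside the interval. For every continuous recurrent centre we find the sharp asymptotic minimax quadratic risk over all stopping rules of mean duration at most $T$, and we attain it without knowing the smoothness or the radius. For an ergodic centre this risk is the Pinsker bound of Galtchouk and Pergamenshchikov, so stopping gains nothing. If the invariant density has power tails with exponent in $(-1,1)$, the risk is strictly below the minimax risk at the fixed time $T$. Asymptotically the gain never exceeds the factor $4k+4$. This order is exact: for the zero centre the gain is equivalent to $0.579\ldots k$ as $k\to\infty$, with a constant given by the first zero of the Airy function.
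\end{abstract}

\section{Introduction}

We consider nonparametric estimation of the drift $S$ of the diffusion process
\begin{equation}\label{1.1}
\d y_t=S(y_t)\,\d t+\d w_t\,,\qquad t\ge 0\,,\quad y_0=0\,,
\end{equation}
driven by a standard Wiener process $(w_t)$. The error is measured in $L_2[a,b]$. The statistician decides when to stop observing, provided that the mean duration does not exceed $T$.

Galtchouk and Pergamenshchikov \cite{GP1,GP2} construct an adaptive sequential estimator for this model and give the Pinsker constant for its risk over a Sobolev ball. Their setting is limited in two ways. First, all stopping times are truncated at $T$, and the lower bound \cite[Theorem 2.2]{GP2} covers only estimators based on $(y_t)_{t\le T}$. Second, the centre $S_0$ of the ball has to be ergodic, which excludes the usual choice $S_0\equiv0$ (see \cite[Remark 2.1]{GP2}). We remove both limitations. It turns out that the first one is harmless for ergodic centres but not for the zero centre.

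Sharp constants in quadratic metric go back to Pinsker \cite{Pi}. For ergodic diffusions and a weighted loss they were found in \cite{DK,Da}. Without ergodicity, fixed-time rates are studied in \cite{Sp,LL}, and parametric efficiency in \cite{HK,HZ}. The closest work is that of Delattre and Hoffmann. In \cite{DH2} they approximate a null recurrent diffusion, observed up to a fixed time, by a white noise model with random variance. In \cite{DH1} they find the analogue of Pinsker's bound for such a model and show that it is smaller than the average of the conditional Pinsker bounds. Our functional \eqref{2.5} expresses the same effect, and we use the fixed-time constant only as a benchmark. In those papers the law of the information is given, whereas here the statistician chooses it. For density estimation from independent observations, Efromovich \cite{Ef} showed that sequential plans do not improve the minimax constant.

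In this paper we determine the minimax risk over all stopping rules for an arbitrary continuous recurrent centre, the drift being known outside $[a,b]$, and we compare it with the fixed-time risk. The source of the gain is simple. A null recurrent path spends almost all of its time on long excursions away from $[a,b]$. An efficient rule gives up when the path has gone too far, and the admissible distance depends on the local time collected so far. Such rules were introduced by Vallois \cite{Va} for the Skorokhod embedding problem. Cox, Hobson and Ob{\l}\'oj \cite{CHO} show that they solve optimal stopping problems for the local time of a known diffusion; see also \cite{Pe}. In our problem both the diffusion and the payoff depend on the unknown drift, which is chosen by an adversary.

The paper is arranged as follows. Section 2 states the results and Section 3 describes the procedure. The upper and lower bounds are proved in Sections 4 and 5. Section 6 makes the comparison with a fixed duration. Auxiliary statements are proved in the Appendix.

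\section{Main results}

We take $b=a+1$ and write $\|\cdot\|$ for the norm of $L_2[a,b]$. Let $S_0$ be a known continuous function on $\bbr$. Let $\cS$ be the set of drifts $S_0+f$ with $f$ bounded, measurable and zero outside $[a,b]$. Put
$$
q_S(x)=\exp\Big\{2\int_0^xS(z)\,\d z\Big\}\,,\qquad s_S(x)=\int_0^x\frac{\d z}{q_S(z)}\,.
$$
Our standing assumption is recurrence of the centre: $s_{S_0}(\pm\infty)=\pm\infty$. For $S,S'\in\cS$,
\begin{equation}\label{2.1}
e^{-\delta}\le q_S/q_{S'}\le e^{\delta}\ \mbox{ on }\bbr
\qquad\mbox{if}\quad 2\|S-S'\|\le\delta\,.
\end{equation}
Hence each $S\in\cS$ defines a recurrent diffusion, whose law is denoted by $\P_S$. Its invariant density $q_S$ need not be integrable.

Let $\phi_1=1$, $\phi_{2j}(x)=\sqrt2\cos(2\pi jx)$ and $\phi_{2j+1}(x)=\sqrt2\sin(2\pi jx)$ on $[a,b]$, all extended by zero. For an integer $k\ge1$ and $r>0$ define
\begin{equation}\label{2.2}
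W^k_r=\Big\{S_0+\sum_{j\ge1}\theta_j\phi_j\,:\ \sum_{j\ge1}\varpi_j\theta_j^2\le r\Big\}\,,
\qquad \varpi_j=\sum_{i=0}^k(2\pi[j/2])^{2i}\,.
\end{equation}
This is the ellipsoid of \cite{GP2}. Unlike that paper, we fix the drift outside $[a,b]$ and impose no additional Lipschitz bound.

A sequential procedure is a pair $(\tau,\hat S)$, where $\tau$ is a stopping time of the right-continuous filtration $(\cF_t)$ of $y$ and $\hat S$ is $\cF_\tau$-measurable. Its risk is $\cR(\hat S,S)=\E_S\|\hat S-S\|^2$. We set
$$
\cD_T=\Big\{(\tau,\hat S)\,:\ \sup_{S\in W^k_r}\E_S\,\tau\le T\Big\}\,.
$$

The normalizing coefficient has three ingredients. Write $p=2k+1$ and $\nu=2k/p$. The first ingredient is the coefficient of \cite{GP2}, computed with our normalization of $q_S$:
\begin{equation}\label{2.4}
\gamma(S)=(pr)^{1/p}\Big(\frac{kJ(S)}{\pi(k+1)}\Big)^{\nu}\,,\qquad J(S)=\int_a^b\frac{\d x}{q_S(x)}\,.
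\end{equation}
The second is the risk attached to a random amount of information $Z\ge0$:
\begin{equation}\label{2.5}
\Psi_k(Z)=\mathbf c\,\Big(\int_0^\infty\varphi_Z^{1/\nu}(u)\,\d u\Big)^{\nu}\,,\qquad
\varphi_Z(u)=\E\,(1+uZ)^{-2}\,,
\end{equation}
where $\mathbf c=(1+1/k)^\nu$. Note that $\Psi_k(1)=1$ and $\Psi_k(xZ)=x^{-\nu}\Psi_k(Z)$. By Jensen's inequality, $\Psi_k(Z)\ge(\E Z)^{-\nu}$.

The third is the price of information in units of time. Define the strictly convex function $U_S$ on $\bbr$ by
$$
U_S(s_S(x))=2\int_0^x\frac1{q_S(u)}\int_0^uq_S(z)\,\d z\,\d u\,,
$$
and put
\begin{equation}\label{2.6}
\Lambda_S(x)=\inf\{\E\,U_S(Y)\,:\ \E Y=0\,,\ \E|Y|=x\}\,,\qquad v_T(S)=\Lambda_S^{-1}(T)\,.
\end{equation}
The function $\Lambda_S$ is convex and vanishes only at zero (see Section 3.1), so $v_T(S)$ is well defined and tends to infinity. Let $\eta$ be a standard exponential variable. Below, $G$ always denotes a nondecreasing, locally absolutely continuous function on $[0,\infty)$ with $G(0)=0$. We define
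\begin{equation}\label{2.7}
\gamma_T(S)=\gamma(S)\inf_{G\in\cG_T(S)}\Psi_k(G(\eta))\,,\qquad
\cG_T(S)=\{G\,:\ \E\,\Lambda_S(\dot G(\eta))\le T\}\,.
\end{equation}
This is a convex variational problem. The function $G(t)=v_T(S)t$ is admissible, and every admissible $G$ has $\E G(\eta)=\E\dot G(\eta)\le v_T(S)$. Therefore
\begin{equation}\label{2.8}
1\le\frac{\gamma_T(S)}{\gamma(S)\,v_T^{-\nu}(S)}\le\Psi_k(\eta)<\infty\,.
\end{equation}

\begin{theorem}\label{Th1}
The procedure $(\tau_*,\hat S_*)$ of Section 3 depends only on $T$, $S_0$ and $[a,b]$. For every $k\ge1$ and $r>0$ it belongs to $\cD_T$ for all large $T$, and
$$
\limsup_{T\to\infty}\ \sup_{S\in W^k_r}\frac{\cR(\hat S_*,S)}{\gamma_T(S)}\le1\,.
$$
\end{theorem}

No other stopping rule does better.

\begin{theorem}\label{Th2}
For every $k\ge1$ and $r>0$,
$$
\liminf_{T\to\infty}\ \inf_{(\tau,\hat S)\in\cD_T}\ \sup_{S\in W^k_r}\frac{\cR(\hat S,S)}{\gamma_T(S)}\ge1\,.
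$$
\end{theorem}

The gain from stopping is thus measured by the fixed-time minimax risk
$$
\cE_T=\inf_{\hat S_T}\sup_{S\in W^k_r}\frac{\cR(\hat S_T,S)}{\gamma_T(S)}\,,
$$
where $\hat S_T$ runs over the $\cF_T$-measurable estimators. We compute its limit under either of the following conditions.
\begin{itemize}
\item[$\H_1)$] The centre is ergodic: $\int_\bbr q_{S_0}<\infty$. We put $D(S)=\int_\bbr q_S$ and $Z_1=1$.
\item[$\H_\alpha)$] For some $0<\alpha<1$ the limits $q_\pm(S)=\lim_{x\to\pm\infty}|x|^{2\alpha-1}q_S(x)$ exist in $(0,\infty)$ for $S=S_0$, and hence for all $S\in\cS$. We put
$$
D(S)=\frac{\big(\alpha\,(q_+(S)+q_-(S))\big)^{1/\alpha}}{2-2\alpha}\,.
$$
We denote by $Z_\alpha$ the value at time $1$ of the compensator of $(R_t^2/(2-2\alpha))^\alpha$, where $R$ is a Bessel process of dimension $2-2\alpha$ started at zero.
\end{itemize}
The variable $Z_\alpha$ has a scaled Mittag-Leffler law, and $Z_{1/2}$ is distributed as $|\cN(0,1)|$. For $0<\alpha<1$ the centre $S_0(x)=(1/2-\alpha)x/(1+x^2)$ satisfies $\H_\alpha)$. In particular, $S_0\equiv0$ corresponds to $\alpha=1/2$. Set
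$$
\kappa_{k,\alpha}=\inf\{\Psi_k(G(\eta))\,:\ \E\,\dot G^{1/\alpha}(\eta)\le1\}\,.
$$

\begin{theorem}\label{Th3}
{\rm(i)} For every continuous recurrent centre,
$$
1\le\liminf_{T\to\infty}\cE_T\le\limsup_{T\to\infty}\cE_T\le(4k+4)^{\nu}\,.
$$
{\rm(ii)} Under $\H_\alpha)$, $0<\alpha\le1$, we have $\gamma_T(S)\sim\kappa_{k,\alpha}\,\gamma(S)\,(D(S)/T)^{\alpha\nu}$ uniformly on $W^k_r$, and
$$
\lim_{T\to\infty}\cE_T=\cE(k,\alpha):=\Psi_k(Z_\alpha)/\kappa_{k,\alpha}\,.
$$
{\rm(iii)} $\kappa_{k,1}=\cE(k,1)=1$, whereas $\cE(k,\alpha)>1$ for all $0<\alpha<1$.
\end{theorem}

The zero centre shows that the order $k$ in (i) is exact. Let $-\mathfrak a=-2.3381\ldots$ be the largest zero of the Airy function ${\rm Ai}$.

\begin{theorem}\label{Th4}
For every $k\ge1$ we have $\cE(k,1/2)\ge(\ln2)^{-k/(2k+1)}$. Moreover,
$$
\lim_{k\to\infty}\kappa_{k,1/2}=4\Big(\frac{\mathfrak a}{3}\Big)^{3/2}=2.752\ldots\,,\qquad
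\lim_{k\to\infty}\frac{\cE(k,1/2)}{k}=\sqrt{\frac{27}{2\pi\mathfrak a^3}}=0.579\ldots
$$
\end{theorem}

\begin{remark}
Under $\H_1)$, the product $\gamma(S)D^\nu(S)$ is \eqref{2.4} computed with the invariant probability density, that is, the constant of \cite{GP2}. For $S_0\equiv0$ both risks are of order $T^{-k/(2k+1)}$. So the fixed-time accuracy is reached, asymptotically, in at most the fraction $\ln 2$ of the time on average. As $k\to\infty$, the fraction needed is equivalent to $2\pi\mathfrak a^3/(27k^2)$. We have no closed form for $\kappa_{k,\alpha}$ when $\alpha<1$ and $k$ is finite.
\end{remark}

\section{Adaptive procedure}

Let $L_t(x)$ be the continuous occupation density of $y$. Put $\ell_t=L_t(0)$ and $\sigma_l=\inf\{t:\ell_t\ge l\}$. Under $\P_S$ the process $X=s_S(y)$ is a local martingale, and its local time at $s_S(x)$ is $L_t(x)/q_S(x)$. The processes $|X_t|-\ell_t$ and $U_S(X_t)-t$ are local martingales too. We refer to \cite[Ch.~VI]{RY} for the calculus of local times. We set
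$$
v=v_T(S_0)\,,\qquad\lambda=\lceil\ln v\rceil\,,\qquad\ve=1/\lambda\,.
$$
The letters $C,c$ denote positive constants independent of $T$ and of $S\in W^k_r$. Statements involving $v,\lambda,\ve$ hold for all large $T$, uniformly in $S\in W^k_r$.

\subsection{Barrier rules}

Let $I\ni0$ be a bounded open interval with exit time $\rho_I$. Put $m_S(I)=\E_S\ell_{\rho_I}$ and $c_S(I)=\E_S\rho_I/m_S(I)$. If $s_S(I)=(-z_-,z_+)$, optional stopping gives
\begin{equation}\label{3.1}
\frac1{m_S(I)}=\frac1{2z_+}+\frac1{2z_-}\,,\qquad
c_S(I)=\frac{U_S(z_+)}{2z_+}+\frac{U_S(-z_-)}{2z_-}\,.
\end{equation}
The strong Markov property at $\sigma_l$ shows that $\ell_{\rho_I}$ is exponential with mean $m_S(I)$, and that
\begin{equation}\label{3.2}
\E_S(\rho_I\wedge\sigma_l)=c_S(I)\int_0^le^{-u/m_S(I)}\,\d u\le c_S(I)\,l\,.
\end{equation}
In \eqref{2.6} we may replace $Y$ by its conditional means on $\{Y>0\}$ and $\{Y\le0\}$. Hence two-point laws suffice, and
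\begin{equation}\label{3.3}
\Lambda_S(x)=\inf\{x\,c_S(I)\,:\ m_S(I)=x\}\ge U_S(x/2)>0\,,\qquad x>0\,.
\end{equation}
Convexity of $\Lambda_S$ follows by mixing laws in \eqref{2.6}.

Let $2\|S-S'\|\le\delta$. By \eqref{2.1} and \eqref{3.1},
\begin{equation}\label{3.4}
|\ln(m_S(I)/m_{S'}(I))|\le\delta\,,\qquad|\ln(c_S(I)/c_{S'}(I))|\le3\delta\,.
\end{equation}
Thus $\Lambda_{S'}(e^{-\delta}x)\le e^{4\delta}\Lambda_S(x)$, and by convexity
\begin{equation}\label{3.5}
\Lambda_{S'}(e^{-5\delta}x)\le\Lambda_S(x)\,,\qquad
\vartheta e^{-5\delta}\,\cG_T(S)\subset\cG_{\vartheta T}(S')\quad\mbox{for }0<\vartheta\le1\,.
\end{equation}
In particular, $c\le v_T(S)/v\le C$ and $c\le v^\nu\gamma_T(S)\le C$ on $W^k_r$.

Call $g:[0,\infty)\to[0,\infty)$ a \emph{profile} if it is continuous, nonincreasing, and $g(\vartheta l)\le\vartheta^{-2}g(l)$ for $0<\vartheta\le1$. Put
$$
V_T(S,g)=\inf_{G\in\cG_T(S)}\E\,g(G(\eta))\,.
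$$
By \eqref{3.5},
\begin{equation}\label{3.6}
V_{\vartheta T}(S',g)\le\vartheta^{-2}e^{10\delta}\,V_T(S,g)\,.
\end{equation}

A \emph{plan} $\cI=(I_l)_{l\ge0}$ is a right-continuous step function, with finitely many jumps, whose values are bounded open intervals containing $0$. It is \emph{rational} if all jump points and endpoints are rational. Its stopping time is
$$
\tau_\cI=\inf\{t\,:\ y_t\notin I_{\ell_t}\}\,.
$$
The next result is proved in Appendix A.1. Its first two parts are a constrained version of the optimality of Vallois rules \cite{Va,CHO}.

\begin{proposition}\label{Pr1}
Let $S,S'\in\cS$ and let $g$ be a profile.

{\rm(i)} If $\E_S\tau\le T$, then $\E_S\,g(\ell_\tau)\ge V_T(S,g)$.

{\rm(ii)} $V_T(S,g)$ is the infimum of $\E_S\,g(\ell_{\tau_\cI})$ over rational plans with $\E_S\tau_\cI<T$.

{\rm(iii)} If $2\|S-S'\|\le\delta$, then the stretched plan $\cI^\delta=(I_{e^{-\delta}l})_{l\ge0}$ satisfies
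$$
\E_S\,\tau_{\cI^\delta}\le e^{4\delta}\,\E_{S'}\tau_\cI\,,\qquad
\E_S\,g(\ell_{\tau_{\cI^\delta}})\le e^{2\delta}\,\E_{S'}g(\ell_{\tau_\cI})\,.
$$
\end{proposition}

\subsection{Estimators}

Put $n_0=\lambda^4$, $n_1=\lambda^5$ and $n_2=\lceil v^2\rceil$. The local time at zero controls the information at all points and all times at once (see Appendix A.2).

\begin{lemma}\label{Le1}
There is an event $\Gamma_0$ with $\P_S(\Gamma_0^c)\le e^{-c\lambda^2}$ on which
$$
e^{-\ve}\le\frac{L_t(x)}{\ell_t\,q_S(x)}\le e^{\ve}\qquad\mbox{for all }t\ge\sigma_{n_0}\,,\ x\in[a,b]\,.
$$
\end{lemma}

Set $\hat q(x)=\max\{\ve,(1-3\ve)L_{\sigma_{n_0}}(x)/n_0\}$ and $\hat J=\int_a^b\d x/\hat q(x)$. For integers $n_1\le n\le n_2$ define
\begin{equation}\label{3.7}
\hat\theta_{j,n}=\int_{\sigma_{n_0}}^{\sigma_n}\frac{\phi_j(y_t)}{n\hat q(y_t)}\,
\Chi_{\{L_t(y_t)-L_{\sigma_{n_0}}(y_t)<n\hat q(y_t)\}}\,(\d y_t-S_0(y_t)\,\d t)\,.
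\end{equation}
This is a zero-bandwidth form of the sequential kernel estimator of \cite{GP1}. A similar truncation of local time is used in \cite{DR}.

We shrink these coefficients by blocks, as in \cite{EP}. Let $j_0=2\lambda^7+1$ and $j_i=j_{i-1}+2\lceil\ve j_{i-1}\rceil$, up to the first index with $j_i\ge v$. Put $B_0=\{1,\dots,j_0\}$ and $B_i=\{j_{i-1}+1,\dots,j_i\}$. There are at most $C\lambda^2$ blocks. Each has $|B_i|\ge\lambda^6$ and $\sum_{j\in B_i}\phi_j^2=|B_i|$ on $[a,b]$. Define
$$
d_{i,n}=\frac{|B_i|\hat J}{n}\,,\qquad\Delta_{i,n}=\frac{2\lambda\sqrt{|B_i|}}{n}\,,\qquad
\hat e_{i,n}=\Big(\sum_{j\in B_i}\hat\theta_{j,n}^2-d_{i,n}-\Delta_{i,n}\Big)_+\,,
$$
$$
\hat S_n=S_0+{\rm Pr}\Big(\sum_{i\ge0}\frac{\hat e_{i,n}}{\hat e_{i,n}+d_{i,n}}\sum_{j\in B_i}\hat\theta_{j,n}\phi_j\Big)\,,
$$
where ${\rm Pr}$ is the projection on the ball $\{\|f\|\le\lambda\}$. At time $t$ we use the estimator $\hat S(t)=\hat S_{[\ell_t]\wedge n_2}$ if $\ell_t\ge n_1$, and $\hat S(t)=S_0$ otherwise.

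Write $K(e,d)=ed/(e+d)$, with $K(e,\infty)=e$. This function is homogeneous, increasing in both arguments and $1$-Lipschitz in $e$. For $S\in W^k_r$ define the profile
\begin{equation}\label{3.8}
g_S(l)=\sum_{i\ge1}K\big(e_i,|B_i|J(S)/l\big)\,,\qquad e_i=\sum_{j\in B_i}\theta_j^2\,.
\end{equation}
Let $\beta=4k/(4k+1)$, so that $\nu<\beta<1$. In Appendix A.3 we prove the following pathwise oracle inequality.

\begin{proposition}\label{Pr2}
There is an event $\Gamma$ with $\P_S(\Gamma^c)\le v^{-2}$ on which $|\hat J/J(S)-1|\le C\ve$ and, for all $n_1\le n\le n_2$ and $i\ge1$,
\begin{gather}
\hat e_{i,n}\le(1+\ve)e_i\,,\qquad e_i\le(1+2\ve)\hat e_{i,n}+C\lambda n^{-\beta}\,,\label{3.9}\\
\|\hat S_n-S\|^2\le(1+C\ve)\,g_S(n)+C\lambda^7n^{-\beta}\,.\label{3.10}
\end{gather}
\end{proposition}

\subsection{The stopping rule}

Put $n_*=\lceil\ve v\rceil$ and $T_1=(1-\sqrt\ve)T$. In the null recurrent case $\sigma_{n_*}$ has infinite mean, so even the pilot stage needs a barrier. By \eqref{3.3} we can fix an interval $I^0$ with $m_{S_0}(I^0)=v$ and $c_{S_0}(I^0)\le2T/v$.

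{\it First stage.} Observe until $\rho_{I^0}\wedge\sigma_{n_*}$. If $\rho_{I^0}$ comes first, put $\tau^\circ=\rho_{I^0}$.

{\it Second stage.} Otherwise compute
$$
\tilde S=\hat S_{n_*}\,,\qquad\tilde g(l)=\sum_{i\ge1}K\big(\hat e_{i,n_*},|B_i|\hat J/l\big)\,.
$$
In a fixed enumeration of the rational plans take the first $\cI$ such that
$$
\E_{\tilde S}\,\tau_\cI<T_1\,,\qquad\E_{\tilde S}\,\tilde g(\ell_{\tau_\cI})<V_{T_1}(\tilde S,\tilde g)+1/v\,,
$$
where $\tilde S$ and $\tilde g$ are treated as fixed. By Proposition \ref{Pr1}(ii) this choice exists and is measurable. Apply the stretched plan $\cI^\ve$ to the path $(y_{\sigma_{n_*}+t})_{t\ge0}$, and let $\tau^\circ$ be the total time elapsed when it stops.

Finally, set $\tau_*=\tau^\circ\wedge(vT)$ and $\hat S_*=\hat S(\tau_*)$.

\section{Upper bound}

\subsection{An arbitrary stopping time}

\begin{lemma}\label{Le2}
For every random variable $Z\ge0$ and every $S\in W^k_r$,
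$$
\E\,g_S(Z)\le(1+C\ve)\,\gamma(S)\,\Psi_k(Z)\,.
$$
In particular, $g_S(l)\le Cl^{-\nu}$ and $V_T(S,g_S)\le(1+C\ve)\gamma_T(S)$.
\end{lemma}

\begin{proof}
Write $J=J(S)$. For $j\in B_i$, $i\ge1$, put $t_j=e_i/(|B_i|J)$, and let $\psi(u)=\#\{j:t_j>u\}$. Then
$$
g_S(l)=J\sum_j\frac{t_j}{1+lt_j}=J\int_0^\infty\frac{\psi(u)}{(1+ul)^2}\,\d u\,.
$$
The sum of $j^{2k}$ over any $m$ distinct positive integers is at least $m^p/p$. Since $j_i\le(1+3\ve)j_{i-1}$, it follows that
$$
\int_0^\infty\psi^p(u)\,\d u\le p\sum_jj^{2k}t_j\le(1+C\ve)\frac{pr}{\pi^{2k}J}\,.
$$
Apply H\"older's inequality with exponents $p$ and $1/\nu$, and note that $(pr)^{1/p}(J/\pi)^\nu=\mathbf c\,\gamma(S)$.
\end{proof}

\begin{lemma}\label{Le3}
Let $\tau=\tau(T)$ be finite stopping times with $\P_S(\ell_\tau<x)\le C\lambda x/v$ for all $x>0$. Then
$$
\cR(\hat S(\tau),S)\le(1+C\ve)\,\E_S\,g_S(\ell_\tau)+o(v^{-\nu})\,.
$$
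\end{lemma}

\begin{proof}
On $\Gamma$ we have, for all $t$,
$$
\|\hat S(t)-S\|^2\le(1+C\ve)\,g_S(\ell_t)+C\lambda^7(1+\ell_t)^{-\beta}+C/v\,.
$$
Indeed, for $\ell_t<n_1$ the loss is at most $r$. For $n_1\le\ell_t\le n_2$ we use \eqref{3.10} and the definition of a profile. For $\ell_t>n_2$ we use \eqref{3.10} and $g_S(n_2)\le Cv^{-2\nu}$. Outside $\Gamma$ the loss is at most $C\lambda^2$. The assumption gives $\E_S(1+\ell_\tau)^{-\beta}\le C(\lambda/v)^\beta$, and $\beta>\nu$.
\end{proof}

\subsection{Proof of Theorem \ref{Th1}}

Let $\Gamma_*\in\cF_{\sigma_{n_*}}$ be the event on which
$$
2\|\tilde S-S\|\le\ve\,,\qquad\tilde g\le(1+C\ve)g_S\,,\qquad g_S\le(1+C\ve)\tilde g+C\lambda^3n_*^{-\beta}\,.
$$
For suitable $C$, Proposition \ref{Pr2} and Lemma \ref{Le2} give $\Gamma\subset\Gamma_*$.

On $\Gamma_*\cap\{\sigma_{n_*}<\rho_{I^0}\}$ we apply the strong Markov property and Proposition \ref{Pr1}(iii). The conditional mean duration of the second stage is at most $e^{4\ve}T_1$. Since $\tilde g$ is nonincreasing, we also get, with the help of \eqref{3.6},
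\begin{align}
\E_S\big(g_S(\ell_{\tau^\circ})\,|\,\cF_{\sigma_{n_*}}\big)
&\le(1+C\ve)\,V_{T_1}(\tilde S,\tilde g)+o(v^{-\nu})\nonumber\\
&\le(1+C\sqrt\ve)\,V_T(S,g_S)+o(v^{-\nu})\,.\label{4.1}
\end{align}
By \eqref{3.2} and \eqref{3.4}, the first stage lasts at most $C\ve T$ on average. Therefore
$$
\E_S\tau_*\le C\ve T+e^{4\ve}(1-\sqrt\ve)T+vT\,\P_S(\Gamma^c)\le T\,,
$$
that is, $(\tau_*,\hat S_*)\in\cD_T$. Markov's inequality now yields $\P_S(\tau_*\ne\tau^\circ)\le\P_S(\tau_*=vT)\le1/v$. Hence
$$
\cR(\hat S_*,S)\le\cR(\hat S(\tau^\circ),S)+C\lambda^2/v\,.
$$
On $[0,n_*)$ the law of $\ell_{\tau^\circ}$ has a density bounded by $1/m_S(I^0)\le C/v$. Since $\lambda n_*\ge v$, Lemma \ref{Le3} applies to $\tau^\circ$. Moreover,
$$
\E_S\,g_S(\ell_{\tau^\circ})\Chi_{\{\rho_{I^0}<\sigma_{n_*}\}}\le\frac Cv\int_0^{n_*}l^{-\nu}\,\d l=o(v^{-\nu})\,,
$$
and $\Gamma_*^c$ contributes at most $rv^{-2}$ to $\E_Sg_S(\ell_{\tau^\circ})$. Together with \eqref{4.1} this gives
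\begin{equation}\label{4.2}
\cR(\hat S_*,S)\le(1+C\sqrt\ve)\,V_T(S,g_S)+o(v^{-\nu})\,.
\end{equation}
Thus the procedure mimics an oracle that chooses both the stopping rule and the block weights. Lemma \ref{Le2} and the bound $\gamma_T(S)\ge cv^{-\nu}$ complete the proof. \qed

\section{Lower bound}

An inequality of van Trees type involves only the mean information. It would give the lower bound in \eqref{2.8}, and we need the whole law of the information. We use instead the fact that a Gaussian prior has an exactly Gaussian posterior, whatever the stopping rule.

Put $\cU_T=\{S\in W^k_r:2\|S-S_0\|\le\ve\}$. By \eqref{2.1} and \eqref{3.5},
\begin{equation}\label{5.1}
\gamma_T(S)/\gamma_T(S_0)\to1\quad\mbox{and}\quad v_T(S)/v\to1\quad\mbox{uniformly on }\cU_T\,.
\end{equation}
Let $\cN_A$ be the set of nonincreasing functions $\psi:(0,\infty)\to[0,A]$ that vanish on $(A,\infty)$ and satisfy $\int\psi^p\le1$. Each of them defines a profile
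$$
F_\psi(z)=\mathbf c\int_0^\infty\frac{\psi(u)}{(1+uz)^2}\,\d u\le\mathbf cA^2\,.
$$

\begin{proposition}\label{Pr3}
For fixed $A$, uniformly in $\psi\in\cN_A$ and $(\tau,\hat S)\in\cD_T$,
$$
v^\nu\sup_{S\in\cU_T}\cR(\hat S,S)\ge\gamma(S_0)\inf_{S\in\cU_T}\E_S\,F_\psi(\ell_\tau/v)-o(1)\,.
$$
\end{proposition}

\begin{proof}
Fix $0<\vartheta<1$. Take $\chi\in C^\infty$ with compact support in $(a,b)$ such that $\chi^2q_{S_0}\le1$ and $\bar J:=\|\chi\|^2\ge\vartheta J(S_0)$. In this proof the constants may depend on $A$, $\vartheta$ and $\chi$.

Let $\psi^\circ(\omega)$ be the Lebesgue measure of $\{u:\psi(u)>\omega\}$. This function is nonincreasing, bounded by $A$, and zero for $\omega\ge A$. By Fubini's theorem,
\begin{equation}\label{5.2}
\int_0^\infty\omega^{2k}\psi^\circ(\omega)\,\d\omega\le\frac1p\,,\qquad
\mathbf c\int_0^\infty\frac{\psi^\circ(\omega)}{1+z\psi^\circ(\omega)}\,\d\omega=F_\psi(z)\,.
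\end{equation}
The prior is $S=S_0+f$, where
$$
f=\chi\sum_{j\le AN}\sqrt{t_j}\,\zeta_j\phi_j\,,\qquad t_j=\frac{\psi^\circ(j/N)}{v}\,,\qquad
N=\Big(\frac{\vartheta\,p\,r\,v}{\pi^{2k}\bar J}\Big)^{1/p},
$$
and the $\zeta_j$ are independent $\cN(0,1)$. We write $\P$ and $\E$ for the joint law of $\zeta$ and $y$.

{\it The prior is concentrated on $\cU_T$.} The quadratic form in \eqref{2.2} equals $\|f\|_k^2:=\sum_{i\le k}\|f^{(i)}\|^2$. By the Leibniz rule and the Riemann--Lebesgue lemma,
$$
\|\chi\phi_j\|^2\to\bar J\quad\mbox{and}\quad(\pi j)^{-2k}\|\chi\phi_j\|_k^2\to\bar J\qquad\mbox{as }j\to\infty\,.
$$
The integrands in \eqref{5.2} have uniformly bounded variation, so their Riemann sums converge uniformly in $\psi$ and $z$. It follows that
$$
\E\|f\|_k^2\le\vartheta r+o(1)\,,\qquad\E\|f\|^2\le CN/v=o(\ve^2)\,.
$$
Also $\|f\|^2\le\|f\|_k^2\le CN^{2k}v^{-1}|\zeta|^2\le CN^{-1}|\zeta|^2$. So both norms are Lipschitz functions of $\zeta$ with constant $CN^{-1/2}$, and Gaussian concentration gives $\P(S\notin\cU_T)\le2e^{-cN\ve^2}$. By projection we may assume that $\|\hat S-S_0\|^2\le r$. The Cauchy--Schwarz inequality then yields
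\begin{equation}\label{5.3}
\sup_{S\in\cU_T}\cR(\hat S,S)\ge\E\,\|\hat S-S\|^2\Chi_{\{\tau<\infty\}}-o(v^{-1})\,.
\end{equation}

{\it The posterior risk.} By Girsanov's theorem, on $\{\tau<\infty\}$ the density of $\P_S$ with respect to $\P_{S_0}$ on $\cF_\tau$ is
$$
\exp\Big\{\int_0^\tau f(y_t)(\d y_t-S_0(y_t)\,\d t)-\frac12\int_a^bf^2(x)L_\tau(x)\,\d x\Big\}\,.
$$
Hence the posterior law of $\zeta$ is Gaussian with covariance $({\rm Id}+Q)^{-1}$, where $Q_{ij}=\sqrt{t_it_j}\int\chi^2\phi_i\phi_jL_\tau$. Put $\bar\ell=\max_x\chi^2(x)L_\tau(x)$. Then $Q\le\bar\ell\,{\rm diag}(t_j)$ as quadratic forms, and inversion reverses this order. So on $\{\tau<\infty\}$,
\begin{equation}\label{5.4}
\E\big(\|\hat S-S\|^2\,|\,\cF_\tau\big)\ge\sum_j\frac{t_j\|\chi\phi_j\|^2}{1+t_j\bar\ell}
=\frac{\bar JN}{\mathbf c\,v}\big(F_\psi(\bar\ell/v)+o(1)\big)\,,
\end{equation}
with $o(1)$ uniform in $\bar\ell$ and $\psi$. Here $\vartheta\gamma(S_0)\le v^\nu\bar JN/(\mathbf cv)\le\gamma(S_0)$.

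If $S\in\cU_T$, then $\tau<\infty$ a.s., and on $\Gamma_0$ we have $\bar\ell\le e^{2\ve}(\ell_\tau+n_0)$. In that case
$$
F_\psi(\bar\ell/v)\ge e^{-4\ve}(1+An_0/v)^{-2}F_\psi(\ell_\tau/v)\,.
$$
We insert this in \eqref{5.3}--\eqref{5.4} and obtain the assertion with the extra factor $\vartheta$. Since $F_\psi\le\mathbf cA^2$ and $\vartheta<1$ is arbitrary, the proposition follows.
\end{proof}

It remains to find one prior that is unfavourable for all stopping rules at once. Put $\cG=v^{-1}\cG_T(S_0)$ and $\kappa_T=\inf_{G\in\cG}\Psi_k(G(\eta))$. By \eqref{2.8}, $1\le\kappa_T\le\Psi_k(\eta)$.

\begin{lemma}\label{Le4}
For every small $\delta>0$ there is $A=A(k,\delta)$ such that, for each $T$, some $\psi\in\cN_A$ satisfies
$$
\inf_{G\in\cG}\E\,F_\psi(G(\eta))\ge\kappa_T-C\delta\,,
$$
where $C$ depends only on $k$.
\end{lemma}

\begin{proof}
Write $\varphi_G$ for $\varphi_{G(\eta)}$. The set $\cG$ is convex and contains the identity. So with $G$ it contains $G_\delta(t)=(1-\delta)G(t)+\delta t$, and
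$$
\varphi_{G_\delta}(u)\le\min\{(1-\delta)^{-2}\varphi_G(u),\ (\delta u)^{-1}\}\,.
$$
Choose $A$ so that the norm of $\mathbf c/(\delta u)$ in $L_{1/\nu}(A,\infty)$ and the number $\mathbf cA^{1-p}$ are both at most $\delta$. Since $\Psi_k(G_\delta(\eta))\ge\kappa_T$, the norm of $\mathbf c\varphi_G$ in $L_{1/\nu}(0,A)$ is at least $\kappa':=(1-\delta)^2(\kappa_T-\delta)$.

The map $G\mapsto\varphi_G(u)$ is convex. Hence the functions in $L_{1/\nu}(0,A)$ that majorize some $\mathbf c\varphi_G$, $G\in\cG$, form a convex set. This set misses the open ball of radius $\kappa'$. By the Hahn--Banach theorem there is $\psi_0$ of norm one in $L_p(0,A)$ with
$$
\mathbf c\int_0^A\psi_0\,\varphi_G\ge\kappa'\qquad\mbox{for all }G\in\cG\,.
$$
The functions $\varphi_G$ are positive and nonincreasing, so we may replace $\psi_0$ by the nonincreasing rearrangement of $|\psi_0|$. Take $\psi=\psi_0\wedge A$. The truncation costs at most $\mathbf c\int(\psi_0-A)_+\le\mathbf cA^{1-p}\le\delta$.
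\end{proof}

\noindent{\bf Proof of Theorem \ref{Th2}.} Take $\psi$ from Lemma \ref{Le4} and put $g(l)=F_\psi(l/v)$. Let $(\tau,\hat S)\in\cD_T$ and $S\in\cU_T$. Proposition \ref{Pr1}(i) and \eqref{3.6} give
$$
\E_S\,g(\ell_\tau)\ge V_T(S,g)\ge e^{-10\ve}V_T(S_0,g)\ge e^{-10\ve}(\kappa_T-C\delta)\,.
$$
Recall that $\gamma_T(S_0)=\gamma(S_0)v^{-\nu}\kappa_T$ and $\kappa_T\ge1$. By Proposition \ref{Pr3} and \eqref{5.1}, the lower limit in the theorem is at least $1-C\delta$. Let $\delta\to0$. \qed

\section{Comparison with a fixed duration}

\subsection{Proof of Theorem \ref{Th3}}

(i) The lower bound is contained in Theorem \ref{Th2}. For the upper bound take $I$ with $m_S(I)=v_T(S)$. If $\ell_T<x$, then either $\ell_{\rho_I}<x$ or $\rho_I\wedge\sigma_x>T$. By \eqref{3.2} the probability of this is at most $x/v_T(S)+c_S(I)x/T$. Minimizing over $I$, we get
$$
\P_S(\ell_T<x)\le2x/v_T(S)\,.
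$$
Thus $Z_{T,S}:=\ell_T/v_T(S)$ is, under $\P_S$, stochastically larger than a uniform variable on $[0,1/2]$. Therefore
\begin{equation}\label{6.1}
\varphi_{Z_{T,S}}(u)\le(1+u/2)^{-1}\,,\qquad\Psi_k(Z_{T,S})\le(4k+4)^\nu\,.
\end{equation}
Lemmas \ref{Le2} and \ref{Le3} give
\begin{equation}\label{6.2}
\cR(\hat S(T),S)\le(1+C\ve)\,\gamma(S)\,v_T^{-\nu}(S)\,\Psi_k(Z_{T,S})+o(v^{-\nu})\,,
\end{equation}
and it remains to use \eqref{2.8}.

\medskip
(ii) If $\alpha<1$, put $\mu_\pm=q_\pm(S)/(q_+(S)+q_-(S))$. As $x\to\pm\infty$,
$$
|s_S(x)|\sim\frac{|x|^{2\alpha}}{2\alpha q_\pm(S)}\,,\qquad U_S(s_S(x))\sim\frac{x^2}{2-2\alpha}\,.
$$
If $\alpha=1$, let $\mu_\pm$ be the shares of the two half-lines in $\int q_S$, and note that $U_S'(s_S(x))=2\int_0^xq_S$. In both cases
$$
U_S(z)\sim D(S)\,U^\mu(z)\quad\mbox{as }|z|\to\infty\,,\qquad
U^\mu(z):=(2\mu_\pm|z|)^{1/\alpha}\ \mbox{ for }\pm z\ge0\,.
$$
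This is uniform on $W^k_r$. Indeed, $q_S/q_{S_0}$ is uniformly bounded above and below, and it is constant on each side of a fixed compact interval.

For $U^\mu$ the infimum in \eqref{2.6} equals $x^{1/\alpha}$. Jensen's inequality gives the lower bound, and equality holds when $Y=\pm x/(2\mu_\pm)$ with probabilities $\mu_\pm$. So for every $\delta>0$,
$$
|\Lambda_S(x)-D(S)x^{1/\alpha}|\le\delta x^{1/\alpha}+C_\delta\qquad\mbox{for all }x\ge0\,.
$$
Consequently $v_T(S)\sim(T/D(S))^\alpha$. Moreover, $\cG_T(S)/v_T(S)$ lies between the multiples $1-o(1)$ and $1+o(1)$ of the set $\{G:\E\dot G^{1/\alpha}(\eta)\le1\}$. This proves the formula for $\gamma_T(S)$.

Next we show that $Z_{T,S}\to Z_\alpha$ in law along any sequence $T\to\infty$, $S=S_T\in W^k_r$. We use the classical time-change argument of \cite{St}. Passing to a subsequence, we may assume that $\mu_\pm$ converge, and we keep the same notation for the limits. Then the convex functions $U_T(z)=U_S(v_T(S)z)/T$ converge pointwise to $U^\mu$, so their second derivatives converge vaguely.

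Let $\mathsf L_l(\cdot)$ be the local time field of a Brownian motion at the moment when its local time at zero reaches $l$. It is continuous and has compact support. Since $X$ is a time-changed Brownian motion and $U_S''(s_S(x))=2q_S^2(x)$, the occupation formula and Brownian scaling give
$$
\frac{\sigma_{lv_T(S)}}{T}\ \stackrel{\rm law}{=}\ \frac12\int\mathsf L_l\,\d U_T'
\ \longrightarrow\ \frac12\int\mathsf L_l\,\d(U^\mu)'\qquad\mbox{a.s.}
$$
For $\alpha=1$ the limit is $l$. For $\alpha<1$ the two half-lines contribute independent $\alpha$-stable variables, with Laplace exponents proportional to $\mu_+l$ and $\mu_-l$. The law of their sum is continuous and does not depend on $\mu_\pm$. For $\mu_\pm=1/2$ the sum is the inverse local time of the symmetric martingale diffusion $X^\alpha$ with $|X^\alpha|=(R^2/(2-2\alpha))^\alpha$. Since $\{Z_{T,S}<l\}=\{\sigma_{lv_T(S)}>T\}$, the convergence follows.

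By \eqref{6.1} and dominated convergence, $\Psi_k(Z_{T,S})\to\Psi_k(Z_\alpha)$ uniformly on $W^k_r$. So \eqref{6.2} gives $\limsup\cE_T\le\cE(k,\alpha)$. For the converse, apply Proposition \ref{Pr3} with $\tau=T$ and
$$
\psi=\Big(\int_0^\infty\varphi_{Z_\alpha}^{1/\nu}\Big)^{-1/p}\varphi_{Z_\alpha}^{1/(2k)}\,\Chi_{(0,A)}\,,
$$
which belongs to $\cN_A$ for large $A$. By \eqref{5.1}, $\liminf\cE_T\ge\E F_\psi(Z_\alpha)/\kappa_{k,\alpha}$. The numerator tends to $\Psi_k(Z_\alpha)$ as $A\to\infty$.

\medskip
(iii) We have $\kappa_{k,1}\ge1$ by Jensen's inequality. The functions $G(t)=\min(t/\delta,1)$ are admissible for $\alpha=1$, and $\Psi_k(G(\eta))\to1$ as $\delta\to0$. Hence $\kappa_{k,1}=\cE(k,1)=1$.

Let $\alpha<1$ and put $h(l)=\E(|X^\alpha_1|\,|\,Z_\alpha=l)$. By Lemma \ref{LeA} below, $Z_\alpha$ has the law of $G(\eta)$ for some $G$ with $\dot G=h(G)$. Therefore
$$
\vartheta_\alpha:=\E\,\dot G^{1/\alpha}(\eta)=\E\,h^{1/\alpha}(Z_\alpha)\le\E|X_1^\alpha|^{1/\alpha}=1\,.
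$$
Equality would force $|X_1^\alpha|=h(Z_\alpha)$ a.s. But, given the path up to time $1/2$, the local time stays constant on $[1/2,1]$ with positive probability. So the conditional law of $R_1$ would have an atom, whereas Bessel transition laws have densities. Thus $\vartheta_\alpha<1$. The function $\vartheta_\alpha^{-\alpha}G$ is admissible for $\kappa_{k,\alpha}$, and hence
\begin{equation}\label{6.3}
\cE(k,\alpha)\ge\vartheta_\alpha^{-\alpha\nu}>1\,.
\end{equation}
This completes the proof. \qed

\subsection{Proof of Theorem \ref{Th4}}

Let $\bar\Phi$ be the standard normal tail. For $\alpha=1/2$ the function $G$ above solves $2\bar\Phi(G(t))=e^{-t}$, so $h(l)=\sqrt{2\pi}\,e^{l^2/2}\bar\Phi(l)$. In polar coordinates,
$$
\bar\Phi^2(l)=\frac1\pi\int_0^{\pi/4}\exp\Big\{-\frac{l^2}{2\sin^2\omega}\Big\}\,\d\omega\,.
$$
Consequently,
$$
\vartheta_{1/2}=2\sqrt{2\pi}\int_0^\infty e^{l^2/2}\,\bar\Phi^2(l)\,\d l=2\int_0^{\pi/4}\tan\omega\,\d\omega=\ln2\,.
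$$
The first assertion now follows from \eqref{6.3}.

Put $\kappa_\infty=\inf\{\E(1/G(\eta)):\E\dot G^2(\eta)\le1\}$. Jensen's inequality gives $\varphi_Z^{1/\nu}(u)\le\E(1+uZ)^{-2/\nu}$, whence $\Psi_k(Z)\le(\E(1/Z))^\nu$. So $\limsup_k\kappa_{k,1/2}\le\kappa_\infty$.

Conversely, take near-minimizers $G_k$ along a sequence realizing $\liminf_k\kappa_{k,1/2}$. A subsequence of $\dot G_k$ converges weakly in $L_2(e^{-t}\d t)$. Along it $G_k$ converges pointwise to an admissible $G$. By Fatou's lemma,
$$
\liminf_{k\to\infty}\kappa_{k,1/2}\ge\int_0^\infty\varphi_{G(\eta)}(u)\,\d u=\E\,\frac1{G(\eta)}\ge\kappa_\infty\,.
$$
Thus $\kappa_{k,1/2}\to\kappa_\infty$. In Appendix A.4 we show that $\kappa_\infty=4(\mathfrak a/3)^{3/2}$.

Finally, the density of $Z_{1/2}$ is bounded and tends to $\sqrt{2/\pi}$ at zero. Hence $u\varphi_{Z_{1/2}}(u)\to\sqrt{2/\pi}$ as $u\to\infty$. Since $1/\nu=1+1/(2k)$, this gives $\Psi_k(Z_{1/2})\sim2k\sqrt{2/\pi}$ as $k\to\infty$. Dividing by $\kappa_\infty$ we obtain the last limit. \qed

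\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{Pr1}}

\begin{lemma}\label{LeA}
Let $X$ be a continuous local martingale with $X_0=0$ and local time $\ell$ at zero. Let $\tau$ be a finite stopping time with $\E\sup_{t\le\tau}|X_t|<\infty$, and put $h(l)=\E(|X_\tau|\,|\,\ell_\tau=l)$. Then $\E(X_\tau|\ell_\tau)=0$, and $\ell_\tau$ has the law of $G(\eta)$ for a function $G$ satisfying $G(t)=\int_0^th(G(u))\,\d u$.
\end{lemma}

\begin{proof}
Let $F\ge0$ be bounded and Borel. By the balayage formula \cite[Ch.~VI, \S4]{RY}, the processes $F(\ell_t)X_t$ and $F(\ell_t)|X_t|-\int_0^{\ell_t}F$ are local martingales. We localize and pass to the limit by dominated and monotone convergence. This gives $\E(X_\tau|\ell_\tau)=0$ and
\begin{equation}\label{A.1}
\E\,F(\ell_\tau)h(\ell_\tau)=\int_0^\infty F(l)\,\bar P(l)\,\d l\,,\qquad\bar P(l)=\P(\ell_\tau>l)\,.
\end{equation}
In particular, $h$ vanishes at the atoms of $\ell_\tau$.

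Let $G(t)=\inf\{l\ge0:\bar P(l)\le e^{-t}\}$. Then $G(\eta)$ has the law of $\ell_\tau$, and $\bar P(G(u))=e^{-u}$ unless $G(u)$ is an atom. The function $F=\Chi_{[0,G(t))}/\bar P$ is bounded by $e^t$, and for it \eqref{A.1} reads
$$
\int_0^t\Chi_{\{G(u)<G(t)\}}\,h(G(u))\,\d u=G(t)\,.
$$
If the set $\{u:G(u)=G(t)\}$ has positive measure, then $G(t)$ is an atom and $h(G(t))=0$. So the indicator can be dropped.
\end{proof}

(i) Since $g$ is bounded and continuous, it suffices to consider $\tau\wedge\rho_{(-n,n)}$ and let $n\to\infty$. So we may assume that $X=s_S(y)$ is bounded up to $\tau$. Apply \eqref{2.6} to the conditional law of $X_\tau$ given $\ell_\tau$. By Lemma \ref{LeA},
$$
T\ge\E_S\tau=\E_SU_S(X_\tau)\ge\E_S\Lambda_S(h(\ell_\tau))=\E\,\Lambda_S(\dot G(\eta))\,.
$$
Thus $G\in\cG_T(S)$, and $\E_Sg(\ell_\tau)=\E g(G(\eta))\ge V_T(S,g)$.

\medskip
(ii) For a plan $\cI$ put $M_S(l)=\int_0^l\d u/m_S(I_u)$. We apply \eqref{3.2} and the strong Markov property at the times $\sigma_l$, where $l$ runs over the jump points. This gives
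\begin{equation}\label{A.2}
\P_S(\ell_{\tau_\cI}>l)=e^{-M_S(l)}\,,\qquad\E_S\tau_\cI=\int_0^\infty c_S(I_l)\,e^{-M_S(l)}\,\d l\,.
\end{equation}
Let $G\in\cG_T(S)$. We modify it in three steps, each of which changes $\E g(G(\eta))$ arbitrarily little. First, multiply $G$ by a constant slightly below one, which makes the constraint strict. Second, replace $\dot G$ by its $e^{-t}\d t$-averages over a fine finite partition of $[0,\infty)$ into intervals. By Jensen's inequality the cost does not increase. The averages converge in $L_1(e^{-t}\d t)$, so their integrals converge pointwise to $G$. Third, add a small positive constant to $\dot G$.

Now $G$ is piecewise linear with positive slopes $x_i$, and $\E\Lambda_S(\dot G(\eta))<T$. By \eqref{3.3} choose intervals $I^{(i)}$ with $m_S(I^{(i)})=x_i$ and $x_ic_S(I^{(i)})$ close to $\Lambda_S(x_i)$. Put $I_{G(t)}=I^{(i)}$ for $t$ in the $i$-th piece. Then $M_S=G^{-1}$. By \eqref{A.2}, $\ell_{\tau_\cI}$ has the law of $G(\eta)$ and $\E_S\tau_\cI<T$. The expressions \eqref{A.2} are continuous in the jump points and endpoints, so these can be made rational. The opposite inequality is (i).

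\medskip
(iii) Let $M'$ correspond to $(\cI,S')$ and $M$ to $(\cI^\delta,S)$. By \eqref{3.4},
$$
M'(e^{-\delta}l)\le M(l)\le e^{2\delta}M'(l)\,.
$$
The left inequality, together with \eqref{3.4} and \eqref{A.2}, gives the bound for the duration. The right one shows that, under $\P_S$, $\ell_{\tau_{\cI^\delta}}$ is stochastically larger than $(M')^{-1}(e^{-2\delta}\eta)$. The density of $e^{-2\delta}\eta$ is at most $e^{2\delta}e^{-t}$, and $g$ is nonnegative and nonincreasing. The second bound follows. \qed

\subsection{Proof of Lemma \ref{Le1}}

We use the Ray--Knight theorem \cite[Ch.~XI, \S2]{RY}. On each side of zero, the local time of $X$ at time $\sigma_n$, as a function of the distance $z$ from zero, is a squared Bessel process of dimension zero:
$$
Y_z=n+2\int_0^z\sqrt{Y_u}\,\d B_u\,,
$$
where $B$ is a Brownian motion. Until $|Y-n|$ reaches $\ve n/3$, the bracket of $Y$ is at most $8nz$. Since $|s_S|\le C$ on $[a,b]$, the exponential martingale inequality gives
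$$
\P_S\Big(\max_{x\in[a,b]}\Big|\frac{L_{\sigma_n}(x)}{nq_S(x)}-1\Big|\ge\frac\ve3\Big)\le4e^{-c\ve^2n}\,.
$$
The sum over all integers $n\ge n_0$ is at most $C\lambda^2e^{-c\lambda^2}$. Let $\Gamma_0$ be the event that none of these deviations occurs. For $\sigma_n\le t\le\sigma_{n+1}$ we have $L_{\sigma_n}\le L_t\le L_{\sigma_{n+1}}$ and $n\le\ell_t\le n+1$. Since $1/n_0=\ve^4$, the assertion follows. \qed

\subsection{Proof of Proposition \ref{Pr2}}

On $\Gamma_0$ we have $|\hat q/q_S-1|\le5\ve$ on $[a,b]$, which gives the bound for $\hat J$. Also, on $\Gamma_0$, for $n\ge n_1$ and $x\in[a,b]$,
$$
L_{\sigma_n}(x)-L_{\sigma_{n_0}}(x)\ge(e^{-2\ve}-\ve)\,n\,L_{\sigma_{n_0}}(x)/n_0\ge n\hat q(x)\,.
$$
So on $\Gamma_0$ the integral \eqref{3.7} does not change if it is extended to infinity.

Since $L_\infty\equiv\infty$, the occupation formula gives, for bounded $F$ vanishing outside $[a,b]$,
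$$
\int_{\sigma_{n_0}}^\infty F(y_t)\,\Chi_{\{L_t(y_t)-L_{\sigma_{n_0}}(y_t)<n\hat q(y_t)\}}\,\d t=n\int_a^bF(x)\hat q(x)\,\d x\,.
$$
Hence the extended integral equals $\theta_j+\xi_j$, where the $\xi_j$ are stochastic integrals with total brackets $n^{-1}\int\phi_j\phi_{j'}/\hat q$. These brackets are $\cF_{\sigma_{n_0}}$-measurable. So, given $\cF_{\sigma_{n_0}}$, the vector $(\xi_j)$ is centred Gaussian with this covariance.

Fix $n$ and a block $B$, and drop the indices. Let $\theta$ and $\xi$ denote the vectors with coordinates in $B$. The covariance of $\xi$ has trace $d$. On the $\cF_{\sigma_{n_0}}$-measurable event $\{\max_{[a,b]}|\hat q/q_S-1|\le5\ve\}$ its norm is at most $C/n$. There, by the Gaussian tail bound and Bernstein's inequality for weighted sums of $\chi^2$ variables, the inequalities
\begin{equation}\label{A.3}
\big||\xi|^2-d\big|\le\lambda\sqrt{|B|}/n\,,\qquad|(\theta,\xi)|\le\lambda\sqrt{e/n}
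\end{equation}
hold with conditional probability at least $1-4e^{-c\lambda^2}$. Let $\Gamma$ be the part of $\Gamma_0$ on which \eqref{A.3} holds for all pairs $(n,B)$. There are at most $C\lambda^2v^2$ pairs, so $\P_S(\Gamma^c)\le v^{-2}$.

We now work on $\Gamma$. Since $2|(\theta,\xi)|\le\ve e+\lambda^3/n$ and $|B|\ge\lambda^6$,
$$
\big||\theta+\xi|^2-d-e\big|\le\ve e+\Delta\,.
$$
Therefore
$$
\hat e\le(1+\ve)e\,,\qquad e\le(1+2\ve)\hat e+\min(e,4\Delta)\,.
$$
For $B=B_i$ with $i\ge1$ we have $e\le Cj_i^{-2k}$ and $\Delta\le2\lambda j_i^{1/2}/n$. Thus
$$
\min(e,4\Delta)\le e^{1-\beta}(4\Delta)^\beta\le C\lambda n^{-\beta}\,,
$$
and \eqref{3.9} follows.

Next, \eqref{A.3} and $|B|\ge\lambda^6$ imply $|\xi|^2\le(1+\ve)d$ and $|(\theta,\xi)|\le\ve\sqrt{ed}$. Put $u=\hat e/(\hat e+d)$ and note that $(1-u)^2\hat e+u^2d=K(\hat e,d)$. The loss on the block is
\begin{align*}
|(1-u)\theta-u\xi|^2&\le(1+2\ve)\big((1-u)^2e+u^2d\big)\\
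&\le(1+2\ve)^2K(\hat e,d)+2\min(e,4\Delta)\\
&\le(1+C\ve)\,K\big(e,|B|J(S)/n\big)+2\min(e,4\Delta)\,.
\end{align*}
For $B_0$ this is at most $C\lambda^7/n$. The coefficients beyond the last block contribute at most $Cv^{-2k}\le C/n$. The projection does not increase the loss once $\lambda^2\ge r$. Summing over the blocks we obtain \eqref{3.10}. \qed

\subsection{The Airy constant}

The lowest Dirichlet eigenvalue of $-\d^2/\d x^2+x$ on $(0,\infty)$ is $\mathfrak a$. That is,
\begin{equation}\label{A.4}
\int_0^\infty(u'^2+xu^2)\,\d x\ge\mathfrak a\qquad\mbox{for }u\in H_0^1(0,\infty)\,,\ \int_0^\infty u^2\,\d x=1\,,
\end{equation}
with equality when $u$ is proportional to ${\rm Ai}(x-\mathfrak a)$. We claim that
\begin{equation}\label{A.5}
\inf_G\Big\{\frac14\,\E\,\dot G^2(\eta)+\E\,\frac1{G(\eta)}\Big\}=\mathfrak a\,.
\end{equation}

Suppose that both expectations are finite. By the Cauchy--Schwarz inequality, $(G(t)-G(t_0))^2\le e^t\int_{t_0}^\infty\dot G^2(s)e^{-s}\d s$ for $t>t_0$. Hence $e^{-t}G^2(t)\to0$. Change variables by
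$$
x(t)=\int_0^t\frac{\d s}{G(s)}\,,\qquad u(x(t))=\sqrt{e^{-t}G(t)}\,,
$$
and set $u=0$ beyond $x(\infty)$ if this point is finite. Then $u$ vanishes at both ends, $\int u^2\d x=1$, and
\begin{gather*}
\int xu^2\,\d x=\int_0^\infty x(t)e^{-t}\,\d t=\E\,\frac1{G(\eta)}\,,\\
\int u'^2\,\d x=\frac14\int_0^\infty(\dot G-G)^2e^{-t}\,\d t=\frac14\,\E\,\dot G^2(\eta)\,.
\end{gather*}
In the last step we used $(e^{-t}G^2)'=e^{-t}(2G\dot G-G^2)$. So \eqref{A.4} gives the lower bound in \eqref{A.5}.

Conversely, let $u$ be the normalized function ${\rm Ai}(x-\mathfrak a)$. Put $t(x)=-\ln\int_x^\infty u^2$ and $G(t(x))=t'(x)$. Then $G(0)=0$, and the asymptotics of ${\rm Ai}$ give $t'(x)\sim2\sqrt x$, so $e^{-t}G^2\to0$. The same identities show that the value $\mathfrak a$ is attained. Monotonicity of $G$ need not be checked, because replacing $\dot G$ by $|\dot G|$ cannot increase the functional. This proves \eqref{A.5}.

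By homogeneity, the left-hand side of \eqref{A.5} equals
$$
\min_{z>0}\Big(\frac z4+\frac{\kappa_\infty}{\sqrt z}\Big)=\frac34\,(2\kappa_\infty)^{2/3}\,.
$$
Hence $\kappa_\infty=4(\mathfrak a/3)^{3/2}$. \qed

\end{document}
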